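# From Verification to Synthesis: Optimal Sample Requirements for Risk-Aware Scenario Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-based risk bound that holds for each fixed policy need not hold for the policy that minimizes it. This paper determines how many more samples are needed when the policy is chosen from the data. We assume only that the cost is bounded, continuous and convex in $d$ policy parameters. Suppose that some policy could be shown to have risk at most $r$ from $n_0$ samples by any valid test, even one tailored to that policy. First, for $g$-entropic risk measures, we give a convex program that finds a policy and certifies risk $r$, with confidence $1-\delta$, from $O((d+\ln(1/\delta))\,n_0)$ scenarios. Second, we prove the same requirement for Value-at-Risk. To do so, we remove the logarithmic factor from the sampling-and-discarding bound when constraints are discarded optimally. This determines the sample complexity of convex chance-constrained optimization up to universal constants. Finally, we show that the factor $d+\ln(1/\delta)$ cannot be reduced. We also give a worst-case guarantee for every law-invariant coherent risk measure.

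*Keywords:* Scenario Optimization, Coherent Risk, Chance Constraints, Policy Synthesis, Sample Complexity

## 1. Introduction

Policies for safety-critical systems are often judged by a risk measure of their cost [1, 2]. When the uncertainty can only be sampled, two tasks arise. *Verification* bounds the risk of a given policy, and *synthesis* produces a policy together with such a bound. Akella et al. [3] approach both through scenario optimization. They bound $g$-entropic risk measures using the largest sampled cost, and then select the best of several randomly drawn policies. Their bound never falls below the largest sampled cost, so in general it does not approach the true risk. They ask what synthesis requires once the requirement for verification is known, and they leave tightness open.

More is known about verification than about synthesis. There are confidence bounds for the mean and for Conditional-Value-at-Risk [4, 5, 6], and worst-case estimation rates for wider classes of risk measures [7, 8]. For optimized decisions, the guarantees we know of rely on Lipschitz constants, covering numbers or Rademacher averages [9, 10], or else on finite support or asymptotics [11]. Uniform convergence cannot remove such hypotheses, as it fails for bounded convex costs already in dimension two [12].

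Scenario optimization needs only convexity and the dimension [13], but it controls a violation probability. This remains so when the objective is an empirical Conditional-Value-at-Risk [14]. Even for violation probabilities there is a gap. To obtain a decision with violation at most $\alpha$ that is as good as the best decision with violation $\alpha-\eta$, the sampling-and-discarding bounds [15, 16] require on the order of $\alpha\,(d\ln(\alpha/\eta)+\ln(1/\delta))/\eta^2$ scenarios. A sharper feasibility bound is known for one particular, generally suboptimal, removal rule [17]. For general compression schemes, a logarithm of this kind is unavoidable [18].

**Motivating Questions:** Can a single bound certify every distribution about as quickly as the best test designed for that distribution? Can it be minimized over policies without losing its validity? And how many more samples does it take to find a safe policy than to verify one?

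**Our Contributions:** Let $n_0$ be the least number of samples with which any valid test could verify any policy at risk level $r$. For convex costs, we show that

$$N=O\big((d+\ln(1/\delta))\,n_0\big)$$

scenarios suffice to find and certify a policy at that level. The constant is universal, and the procedure is told neither $n_0$ nor the good policy. First, we prove this for the $g$-entropic risk measures considered in [3], using one convex program. The case $d=0$ is a verification bound that is optimal, up to a constant factor in sample size, for every distribution. Second, we prove it for Value-at-Risk, by removing the factor $\ln(\alpha/\eta)$ above. Third, we show that the factor $d+\ln(1/\delta)$ is necessary for both Value-at-Risk and Conditional-Value-at-Risk. When $\ln(1/\delta)$ is at least of order $d$, our convex program is optimal in the same sense on every individual problem.

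Several ingredients are known. The bound we compute on each batch of samples is the dual form of a relative-entropy bound [11, 19]. Measuring difficulty by Hellinger affinity follows [20, 21]. Programs that average the largest sampled costs are studied in [14], and splitting data into blocks is familiar from [22, 23]. Section 5 uses the sampling lemmas of [24, 25] and classical chaining. The new steps are to treat whole confidence bounds as scenarios, and to chain through approximations that are accurate on one side only.

**Structure:**

*Section 2 – Preliminaries:* notation, scenario programs and risk measures.

*Section 3 – Optimizing Sample-Based Bounds:* the problem, and a way to keep a bound valid under minimization.

*Section 4 – Coherent Risk Measures:* the convex program and its sample requirement.

*Section 5 – Value-at-Risk:* the bound for optimally discarded constraints.

*Section 6 – Lower Bounds:* why these requirements cannot be improved.

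## 2. Preliminaries

**General Notation:** A *law* is a probability measure on $[0,1]$, and $x_+=\max\{x,0\}$. The symbols $C,C_0,C_1,c_0$ denote positive universal constants. As usual in scenario optimization, all events and selections are assumed measurable. The *affinity* of two probability measures is

$$A(\pi,\pi')=\int\sqrt{d\pi\,d\pi'}.$$

It is concave in each argument and multiplicative over products, and total variation distance is at most $\sqrt{1-A^2}$.

We use Fan's minimax theorem [26] in the following form. If $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $f$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_y f=\sup_y\min_x f$.

**Scenario Optimization:** A scenario program minimizes a convex function $\psi$ subject to sampled convex constraints. We break ties lexicographically. Note that the set of points $y$ for which $(\psi(y),y)$ lexicographically precedes a given vector is convex. The dimension enters only through the following fact.

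**Lemma 1.** *Let $K,E_1,\dots,E_m\subseteq\mathbb R^d$ be convex. Suppose the $E_j$ have a common point, but none in $K$. Then $K\cap\bigcap_{j\in J}E_j=\emptyset$ for some $J$ with $|J|\le d$.*

*Proof.* By Helly's theorem, at most $d+1$ of the sets already have empty intersection. One of them must be $K$. ∎

**Risk Measures:** The Value-at-Risk is $\mathrm{VaR}_\alpha(X)=\inf\{\zeta:\mathbb P[X>\zeta]\le\alpha\}$.

Let $\beta\ge0$, and let $g$ be a closed convex function with $g(1)=0$ and $g=\infty$ on the negative reals. As in [3], we assume that its conjugate $g^*$ is finite. The *$g$-entropic risk measure* is

$$\phi(X)=\sup\{\mathbb E[ZX]: Z\ge0,\ \mathbb E Z=1,\ \mathbb E g(Z)\le\beta\}. \tag{1}$$

By Theorem 5.1 of [27], after a change of variables,

$$\phi(X)=\inf_{\theta}\mathbb E\,L(X,\theta),\qquad L(x,\theta)=\nu+t\beta+t\,g^*\!\Big(\frac{x-\nu}{t}\Big), \tag{2}$$

where $\theta=(\nu,t)\in\mathbb R\times(0,\infty)$. Conditional-Value-at-Risk, $\mathrm{CVaR}_\alpha$, has $g^*(x)=x_+/\alpha$ and $\beta=0$. Entropic-Value-at-Risk, $\mathrm{EVaR}_\alpha$, has $g^*(x)=e^{x-1}$ and $\beta=\ln(1/\alpha)$.

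The function $L$ is continuous, jointly convex and nondecreasing in $x$. Since $g^*(x)\ge x$, it also satisfies $L(x,\theta)\ge x$. We write $\phi(\pi)$ for the risk of a law $\pi$. By (2), this is concave in $\pi$. The next lemma lets us restrict $\theta$ to a compact set.

**Lemma 2.** *A $g$-entropic risk measure is weakly continuous on laws. For every $\kappa>0$ there is a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ such that*

$$\min_{\theta\in\Theta}\mathbb E_\pi L(X,\theta)\le\phi(\pi)+\kappa\quad\text{for every law }\pi. \tag{3}$$

*Proof.* By (2), $\phi$ is upper semicontinuous. Realize each law by its quantile function on $[0,1]$. Weak convergence then gives bounded convergence almost everywhere, so $\phi$ is lower semicontinuous by (1). As the rectangles increase to the whole domain, the left side of (3) is continuous in $\pi$ and decreases to $\phi(\pi)$. The set of laws is compact, so the convergence is uniform by Dini's theorem. ∎

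The tolerance $\kappa$ may be taken as small as we like. It will not affect the number of samples.

## 3. A Scenario Approach to Optimizing Sample-Based Bounds

### 3.1 Notation and Problem Setting

A scenario $\omega$ collects everything that is uncertain in one run of the system, such as its initial condition and disturbances. Scenarios are drawn independently from an unknown distribution $\Pi$. A policy $p\in P$ incurs the cost $\ell(p,\omega)$, whose law we denote by $\pi_p$. A sampled scenario can be evaluated at any policy.

**Assumption 1.** *The set $P\subset\mathbb R^d$ is compact and convex, and each $\ell(\cdot,\omega):P\to[0,1]$ is continuous and convex.*

For instance, suppose that trajectories are uniformly bounded and affine in $p$, and that robustness is the minimum of a concave barrier function over a finite horizon. Then negative robustness satisfies Assumption 1 after rescaling.

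Our benchmark is the best possible requirement for verification.

**Definition 1.** *A* valid test *for level $r$ is a possibly randomized rule that sees $n$ independent costs and accepts with probability at most $1/4$ under every law with risk greater than $r$. The* verification number *$n_0(\pi,r)$ is the least $n$ for which some valid test accepts with probability at least $3/4$ under $\pi$. We set $n_0(r)=\min_{p\in P}n_0(\pi_p,r)$.*

Both the policy and the test in this definition are chosen with full knowledge of $\Pi$.

**Definition 2.** *A* synthesis procedure *maps $N$ scenarios to a policy $\hat p$ and a certificate $\hat r$. Fix $\delta\in(0,1)$. The procedure is* sound *if $\mathbb P[\phi(\pi_{\hat p})>\hat r]\le\delta$ for every problem satisfying Assumption 1. It* reaches *$r$ on a given problem if $\mathbb P[\hat r>r]\le\delta$.*

**Problem 1.** *Find a sound procedure that reaches $r$ with as few scenarios as possible, relative to $n_0(r)$.*

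Unless stated otherwise, we set

$$D=\max\{d+3,\lceil\ln(1/\delta)\rceil\}.$$

We need only one property of verification numbers.

**Lemma 3.** *If $n_0=n_0(\pi,r)<\infty$ and $\phi(\pi')>r$, then $A(\pi,\pi')^{2n_0}\le3/4$.*

*Proof.* The $n_0$-fold products are at total variation distance at least $1/2$, so $1/4\le1-A(\pi,\pi')^{2n_0}$. ∎

### 3.2 Preserving a Bound under Minimization

Suppose that one batch of samples gives an upper bound that is convex in the decision and holds with probability about $0.95$ at each fixed decision. We compute this bound on $4D$ batches and minimize the average of the worst quarter. The minimizer is then determined by half of the batches, and the other half act as a validation set.

**Theorem 1.** *Let $D$ be any positive integer and let $Y\subset\mathbb R^D$ be compact and convex. Let $f_1,\dots,f_{4D}$ be i.i.d. random continuous convex functions on $Y$, and let $\tau:Y\to\mathbb R$ satisfy*

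$$\mathbb P[f_1(y)<\tau(y)]\le e^{-3}\quad\text{for every }y\in Y.$$

*Let $F(y)$ be the average of the $D$ largest values $f_j(y)$, and let $\hat y$ be the lexicographically first minimizer of $F$. Then*

$$\mathbb P[F(\hat y)<\tau(\hat y)]\le e^{-D}.$$

*Proof.* Let $I$ index the $D-1$ largest values $f_j(\hat y)$, and let $\hat z$ be the $D$-th largest. On $Y\times\mathbb R$ define

$$\psi_I(y,z)=z+\frac1D\sum_{j\in I}(f_j(y)-z)_+,\qquad E_j=\{(y,z):f_j(y)\le z\}.$$

For all $y$ and $z$ we have $F(y)\le z+\frac1D\sum_{j=1}^{4D}(f_j(y)-z)_+$. Hence $F(y)\le\psi_I(y,z)$ on $E=\bigcap_{j\notin I}E_j$. Equality holds at $(\hat y,\hat z)\in E$.

Let $K$ be the convex set of points $(y,z)$ for which $(\psi_I(y,z),y)$ strictly precedes $(F(\hat y),\hat y)$ lexicographically. By the choice of $\hat y$, it does not meet $E$. Lemma 1, applied in $\mathbb R^{D+1}$, gives a set $J$ disjoint from $I$ such that $K$ does not meet $\bigcap_{j\in J}E_j$. After enlarging $J$, we may assume $|J|=D+1$.

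It follows that $\hat y=y_{I,J}$, where $y_{I,J}$ is obtained by lexicographically minimizing $(\psi_I,y)$ over $\bigcap_{j\in J}E_j$. For fixed $I$ and $J$, this point depends only on the $2D$ functions indexed by $I\cup J$.

Each of the other $2D$ functions satisfies $f_j(\hat y)\le\hat z\le F(\hat y)$. So if $F(\hat y)<\tau(\hat y)$, all of them satisfy $f_j(y_{I,J})<\tau(y_{I,J})$. For fixed $I$ and $J$, this has probability at most $e^{-6D}$ by independence. There are at most $3^{4D}$ pairs $(I,J)$, and $81e^{-6}<e^{-1}$. ∎

The function $F$ is a maximum of averages of convex functions, so finding $\hat y$ is a convex problem. The theorem also covers sets $Y$ of dimension less than $D$, by padding with zeros.

## 4. Synthesis for Coherent Risk Measures

### 4.1 $g$-Entropic Risk Measures

Fix $\Theta$ satisfying (3). Let $N\ge4D$, and form disjoint batches $B_1,\dots,B_{4D}$ of $n=\lfloor N/(4D)\rfloor$ scenarios each. Put $\bar u=n+\max_\Theta L(1,\theta)$ and

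$$Y=\{(p,\theta,u):p\in P,\ \theta\in\Theta,\ L(1,\theta)\le u\le\bar u\}\subset\mathbb R^{d+3}.$$

The bound computed on batch $j$ is

$$f_j(p,\theta,u)=u-e^{-3/n}\prod_{i\in B_j}\big(u-L(\ell(p,\omega_i),\theta)\big)^{1/n}. \tag{4}$$

Each term $u-L(\ell(p,\omega_i),\theta)$ is nonnegative and concave on $Y$. The geometric mean is concave and nondecreasing, so $f_j$ is convex. Our program is

$$\min_{y\in Y}F(y),\qquad F(y)=\max_{|I|=D}\frac1D\sum_{j\in I}f_j(y). \tag{RSP}$$

It returns the policy $\hat p$ of its lexicographically first minimizer $\hat y$, and the certificate $\hat r=\min\{F(\hat y),1\}$.

We will compare $\hat r$ with the best risk achievable after a small perturbation of the cost law:

$$\Gamma(h)=\inf_{p\in P}\ \sup\{\phi(\pi'):A(\pi_p,\pi')^2\ge e^{-h}\}.$$

The following lemma supplies good values of $\theta$ and $u$.

**Lemma 4.** *Let $\pi$ be a law, let $h>0$, and let $\mathcal B=\{\pi':A(\pi,\pi')^2\ge e^{-h}\}$. Suppose that $\sup_{\mathcal B}\phi+\kappa<r<1$. Then there are $\theta\in\Theta$ and $u\ge L(1,\theta)$ such that*

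$$W(x)=\frac{u-L(x,\theta)}{u-r}\qquad\text{satisfies}\qquad\mathbb E_\pi[1/W]\le e^{-h}.$$

*Proof.* The set $\mathcal B$ is convex. By (3) and the minimax theorem, there is $\theta\in\Theta$ such that $f=L(\cdot,\theta)$ satisfies

$$\mathbb E_{\pi'}f<r\quad\text{for every }\pi'\in\mathcal B. \tag{5}$$

Note that $f(1)\ge1>r$. For $0\le\lambda\le\bar\lambda=1/(f(1)-r)$, let

$$W_\lambda=1+\lambda(r-f)\ge0,\qquad\Phi(\lambda)=\mathbb E_\pi[1/W_\lambda].$$

The function $\Phi$ is convex and lower semicontinuous, and $\Phi'(0)<0$ by (5). It therefore has a minimizer $\lambda^*>0$. Write $W=W_{\lambda^*}$ and $\Phi^*=\Phi(\lambda^*)$. This $W$ has the stated form with $u=r+1/\lambda^*\ge f(1)$.

For $\lambda<\bar\lambda$, differentiation gives

$$\lambda\Phi'(\lambda)=\mathbb E_\pi[W_\lambda^{-2}]-\Phi(\lambda).$$

If $\lambda^*<\bar\lambda$, then $\mathbb E_\pi W^{-2}=\Phi^*$. If $\lambda^*=\bar\lambda$, then $\Phi'\le0$ on $[0,\bar\lambda)$, and Fatou's lemma gives $\mathbb E_\pi W^{-2}\le\Phi^*$. In this second case $W(1)=0$.

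Let $\pi'$ be the measure with density $W^{-2}/\Phi^*$ relative to $\pi$, with any missing mass placed at $1$. In both cases $\mathbb E_{\pi'}W=1$, which means $\mathbb E_{\pi'}f=r$. By (5), $\pi'\notin\mathcal B$. On the other hand,

$$A(\pi,\pi')\ge\mathbb E_\pi[1/W]/\sqrt{\Phi^*}=\sqrt{\Phi^*}.$$

Hence $\Phi^*<e^{-h}$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $\phi$ be $g$-entropic. The output of (RSP) satisfies*

$$\mathbb P[\phi(\pi_{\hat p})>\hat r]\le e^{-D},\qquad\mathbb P[\hat r>\Gamma(7/n)+\kappa]\le e^{-D}.$$

*Proof.* Fix $y=(p,\theta,u)\in Y$ and let $\bar L=\mathbb E_{\pi_p}L(X,\theta)$, so that $\bar L\ge\phi(\pi_p)$. If $f_j(y)<\phi(\pi_p)$, then

$$\prod_{i\in B_j}\big(u-L(\ell(p,\omega_i),\theta)\big)>e^3(u-\bar L)^n.$$

The product is nonnegative and has mean $(u-\bar L)^n$. By Markov's inequality, this event has probability at most $e^{-3}$. Theorem 1 with $\tau(y)=\phi(\pi_p)\le1$ gives the first claim.

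For the second claim we may assume $\Gamma(7/n)+\kappa<1$. Take any $r$ strictly between these two numbers. For a suitable policy $p$, Lemma 4 gives $\theta$ and $u$ with $\mathbb E_{\pi_p}[1/W]\le e^{-7/n}$. Let $y=(p,\theta,u)$ and $M_j=\prod_{i\in B_j}W(\ell(p,\omega_i))$. Then (4) reads

$$f_j(y)=u-(u-r)\,e^{-3/n}M_j^{1/n}.$$

For each set $I$ of $D$ batches, Markov's inequality applied to $\prod_{j\in I}M_j^{-1}$ gives

$$\mathbb P\Big[\prod_{j\in I}M_j<e^{3D}\Big]\le e^{3D}e^{-7D}.$$

There are at most $(4e)^D$ such sets, and $4e\cdot e^{-4}<e^{-1}$. So with probability at least $1-e^{-D}$, all of these products are at least $e^{3D}$. The inequality of arithmetic and geometric means then gives $F(y)\le r$.

On this event we also have $y\in Y$. Indeed, $L\ge0$ implies $F(y)\ge u(1-e^{-3/n})$, so $u\le1+n/3\le\bar u$. Thus $\mathbb P[\hat r>r]\le e^{-D}$. Letting $r$ decrease to $\Gamma(7/n)+\kappa$ completes the proof. ∎

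We can now answer Problem 1 for these risk measures.

**Corollary 1.** *Program (RSP) is sound. It reaches every $r\in[0,1)$ for which $\kappa\le(1-r)/n$ and*

$$N\ge224\,D\,n_0(r).$$

*Proof.* Soundness is the first claim of Theorem 2. Let $p$ attain $n_0=n_0(r)$ and put $h=7/n$. Since $n\ge56n_0$, we have $2h\le1/(4n_0)$. As $3/4<e^{-1/4}$, Lemma 3 shows that every law $\pi''$ with $A(\pi_p,\pi'')^2\ge e^{-2h}$ has risk at most $r$.

Now suppose $A(\pi_p,\pi')^2\ge e^{-h}$. Let $\pi''$ be the mixture of $\pi'$, with weight $e^{-h}$, and the point mass at $1$. Then $A(\pi_p,\pi'')^2\ge e^{-2h}$, so by concavity

$$r\ge\phi(\pi'')\ge e^{-h}\phi(\pi')+1-e^{-h}.$$

This gives $\phi(\pi')\le r-h(1-r)\le r-\kappa$. Hence $\Gamma(h)+\kappa\le r$, and Theorem 2 applies. ∎

In words, not knowing the right policy or the right test costs at most a factor $224D$ in samples. This factor does not depend on $g$, on the risk level, or on any Lipschitz constant.

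### 4.2 Arbitrary Coherent Risk Measures

Theorem 1 also gives a worst-case guarantee beyond the $g$-entropic class. Let $\phi$ be any law-invariant coherent risk measure on the bounded random variables of an atomless probability space. By Kusuoka's representation [28, 29], a law with survival function $S$ has risk

$$\phi(\pi)=\sup_{\chi\in\mathcal X}\int_0^1\chi(S(x))\,dx.$$

Here $\mathcal X$ is a family of concave nondecreasing functions with $\chi(0)=0$ and $\chi(1)=1$. In particular, $\chi(v)\le\phi(\mathrm{Ber}(v))$, the risk of a Bernoulli law. Define

$$w_n=\sup_{1/n\le v\le1}\frac{\phi(\mathrm{Ber}(v))}{\sqrt{nv}}.$$

**Theorem 3.** *Let Assumption 1 hold. Solve (RSP) on $Y=P$, with $f_j(p)$ equal to $6w_n$ plus the risk of the empirical cost law of batch $j$. This convex program is sound and reaches $\inf_p\phi(\pi_p)+12w_n$.*

*Proof.* Coherence makes $f_j$ continuous and convex. Fix $p$, and let $\mathcal E_j$ be the absolute difference between the empirical risk of batch $j$ and $\phi(\pi_p)$. Then

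$$\mathcal E_j\le\int_0^1\gamma(x)\,dx,\qquad\gamma(x)=\sup_\chi|\chi(T/n)-\chi(S)|,$$

where $S=S(x)$ and $T\sim\mathrm{Bin}(n,S)$ counts the costs above $x$.

If $nS\ge1$, concavity gives $|\chi(T/n)-\chi(S)|\le|T/n-S|\,\chi(S)/S$. Hence $\gamma(x)/w_n\le|T-nS|/\sqrt{nS}$. Since $\mathbb E e^{\lambda(T-nS)}\le e^{nS\lambda^2}$ for $|\lambda|\le1$, we get $\mathbb E e^{\gamma(x)/w_n}\le2e$.

If $nS<1$, then $\gamma(x)/w_n\le\max\{T,1\}$, so $\mathbb E e^{\gamma(x)/w_n}\le e+e^{e-1}$.

Both bounds are below $9$, so Jensen's inequality gives $\mathbb E e^{\mathcal E_j/w_n}\le9$. Therefore $\mathbb P[\mathcal E_j>6w_n]\le9e^{-6}<e^{-3}$, and Theorem 1 gives soundness. The probability that some $D$ of the errors have average above $6w_n$ is at most $(4e\cdot9e^{-6})^D\le e^{-D}$. Outside this event, $F(p)\le\phi(\pi_p)+12w_n$. Finally, let $\phi(\pi_p)$ decrease to its infimum. ∎

### 4.3 Examples

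**CVaR:** Here $\Theta=[0,1]\times\{1\}$ satisfies (3) with $\kappa=0$. If $A(\pi,\pi')^2\ge e^{-h}$, then $\int(\sqrt{d\pi'}-\sqrt{d\pi})^2\le h$. Write

$$d\pi'-d\pi=(\sqrt{d\pi'}-\sqrt{d\pi})^2+2\sqrt{d\pi}\,(\sqrt{d\pi'}-\sqrt{d\pi}).$$

By Cauchy–Schwarz, the mean of a $[0,1]$-valued function with variance $v$ under $\pi$ increases by at most $h+2\sqrt{hv}$. For $N=4Dn$, Theorem 2 therefore shows that (RSP) reaches

$$\inf_{p\in P}\left\{\mathrm{CVaR}_\alpha(\pi_p)+\frac2\alpha\sqrt{\frac{28Dv_p}{N}}+\frac{28D}{\alpha N}\right\},$$

where $v_p\le\alpha$ is the variance of $(X-\mathrm{VaR}_\alpha(\pi_p))_+$ under $\pi_p$. The excess risk is thus always $O(\sqrt{D/(\alpha N)})$. When an optimal policy has $v_p=0$, it improves to $O(D/(\alpha N))$ with no change to the program.

**EVaR:** For $\alpha<1$ and $\kappa\le1$, one can take $\Theta=[-1/\beta,1]\times[\kappa/\beta,1/\beta]$. To see this, let $s(t)=t\ln\mathbb E e^{X/t}$, which is nonincreasing and lies in $[0,1]$. The best $\nu$ is $s(t)-t$, and it gives the value $s(t)+t\beta$. Values $t>1/\beta$ are never needed, and raising $t$ to $\kappa/\beta$ costs at most $\kappa$.

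**Non-convex costs:** The case $d=0$ can be combined with the random search of [3]. Suppose a fraction $\epsilon$ of the policies has $n_0(\pi_p,r)\le n_0$. Draw $M=\lceil\ln(2/\delta)/\epsilon\rceil$ policies, solve (RSP) for each with $D=\max\{3,\lceil\ln(2M/\delta)\rceil\}$, and keep the smallest certificate. By a union bound, this certificate holds for the selected policy with probability at least $1-\delta$. With $\kappa$ as in Corollary 1, the procedure reaches $r$ from $224Dn_0$ shared scenarios.

## 5. Synthesis for Value-at-Risk

Empirical quantiles are not convex in the policy, so Theorem 1 does not apply to them. We instead analyze the standard scenario program with discarded constraints.

### 5.1 Notation and Setting

Let $Z\subset\mathbb R^d$ be compact and convex, and let each scenario give a closed convex constraint $Z_\omega\subseteq Z$. The violation probability of $z$ is $V(z)=\mathbb P[z\notin Z_\omega]$. Write $\preceq$ for the order that compares $(c^Tz,z)$ lexicographically. The program with $k$ optimally discarded constraints is

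$$\min_{z\in Z}\ c^Tz\quad\text{subject to}\quad\big|\{i\le N:z\notin Z_{\omega_i}\}\big|\le k. \tag{RP-N-k}$$

When it is feasible, $z^*$ denotes its $\preceq$-least feasible point. In Lemma 5, Theorem 4 and Corollary 2, $D$ may be any positive integer with $D\ge d$.

For a finite family $R$ of constraints with a common point, let $\mathrm{opt}(R)$ be the least point of $Z$ that satisfies them. A *vertex* of an arbitrary finite family is a point $\mathrm{opt}(R')$ for some subfamily $R'$. The following facts are classical [24, 25]. We include proofs because we make no non-degeneracy assumption.

**Lemma 5.** *Let $R$ be a finite family of constraints.*

1. *Every vertex of $R$ equals $\mathrm{opt}(B)$ for some $B\subseteq R$ with $|B|\le D$.*
2. *For $K>0$, at most $(e(1+K/D))^D$ vertices violate at most $K$ members of $R$.*
3. *Suppose $R$ has a common point, and $R'$ keeps each member independently with probability $q$. Then $\mathrm{opt}(R')$ violates at most $D/q$ members of $R$ in expectation.*

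*Proof.* Part 1 is Lemma 1, applied to the points of $Z$ that strictly precede the vertex.

For part 2, keep each member with probability $s=D/(D+K)$. A vertex is the optimum of the kept family whenever its set $B$ is kept and none of the constraints it violates is kept. This has probability at least $s^D(1-s)^K\ge(s/e)^D$. These events are disjoint for distinct vertices.

For part 3, let $H_i$ be the event that $\mathrm{opt}(R'\setminus\{i\})$ violates member $i$. It is independent of whether $i$ is kept. If $H_i$ holds and $i$ is kept, then $i$ belongs to every $B\subseteq R'$ with $\mathrm{opt}(B)=\mathrm{opt}(R')$. Hence $q\sum_i\mathbb P[H_i]\le D$. Finally, $H_i$ holds whenever $\mathrm{opt}(R')$ violates $i$. ∎

### 5.2 Bounding the Violation Probability

A union bound over the vertices counted in part 2 would produce the logarithm found in [15, 16]. To avoid it, we approximate $z^*$ by successively coarser vertices. Part 3 ensures that each step *adds* few violated constraints. A step could still *remove* many, which is why chaining does not give uniform convergence here. However, no step increases the objective, so the optimality of $z^*$ limits how many can be removed.

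**Theorem 4.** *There is a universal constant $C_0\ge1$ such that, for all $N\ge1$ and $k\ge0$,*

$$\mathbb P\left[z^*\text{ exists and }V(z^*)>\frac{k+C_0(\sqrt{kD}+D)}{N}\right]\le e^{-D}.$$

*Proof.* **Step 1: a second sample.** Draw $N$ further constraints. For $y\in Z$, let $a(y)$ and $b(y)$ count the constraints it violates in the first and second sample. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence

$$\mathbb P[NV(z^*)>x+1]\le2\,\mathbb P[b(z^*)>x].$$

Put $K=4k+256D$ and $\Delta=b-a$. Since $a(z^*)\le k$, it suffices to prove that $\Delta(z^*)\le C\sqrt{KD}$ outside an event of probability $e^{-D}/2$.

Pair the two samples and swap each pair independently with probability $1/2$. This leaves their joint distribution unchanged. Condition on the family $\mathcal R$ of all $2N$ constraints before swapping. Let $X(y)\subseteq\mathcal R$ be the set of constraints violated by $y$, and let

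$$m(y)=|X(y)|=2a(y)+\Delta(y).$$

Neither $X$ nor $m$ depends on the swaps. The difference $\Delta(y)-\Delta(y')$ is a sum of independent signs whose squared coefficients total at most $2|X(y)\triangle X(y')|$. By Hoeffding's inequality,

$$\mathbb P\Big[|\Delta(y)-\Delta(y')|>2\sqrt{x\,|X(y)\triangle X(y')|}\Big]\le2e^{-x}, \tag{6}$$

and likewise

$$\mathbb P\Big[|\Delta(y)|>2\sqrt{x\,m(y)}\Big]\le2e^{-x}. \tag{7}$$

**Step 2: a crude bound.** The point $z^*$ is a vertex of $\mathcal R$, since it is the optimum of the first-sample constraints it satisfies. A vertex with $m(y)=m>K$ and $a(y)\le k$ has $\Delta(y)>m/2$. By (7), this has probability at most $2e^{-m/16}$.

Since $m\ge256D$, Lemma 5 shows that there are at most $(e(1+m/D))^D\le e^{m/32}$ vertices with $m(y)=m$. Therefore

$$\mathbb P[m(z^*)>K]\le\sum_{m>K}2e^{-m/32}\le64e^{-8D}\le e^{-D}/4.$$

**Step 3: one-sided approximations.** Let $\eta_j=2^{-j}K$, and let $J$ be the largest integer with $\eta_J\ge4D$. Let $\mathcal N_{J+1}$ be the set of vertices of $\mathcal R$ with $m\le K$. For $j=J,\dots,0$, we construct a set $\mathcal N_j$ and a map $T_j$ from $\mathcal N_{j+1}$ onto $\mathcal N_j$ such that

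$$T_jy\preceq y,\qquad|X(T_jy)\setminus X(y)|\le\eta_j,\qquad|\mathcal N_j|\le4^{D(j+7)}. \tag{8}$$

The construction does not use the swaps. The size bound holds for $\mathcal N_{J+1}$ by Lemma 5, because $K/D<2^{J+3}$.

Suppose $\mathcal N_{j+1}$ has been built. Each of its points satisfies $m(y)\le K+\sum_{i>j}\eta_i\le2K$. Let $R$ keep each member of $\mathcal R$ with probability $q=4D/\eta_j$, and set

$$y_R=\mathrm{opt}(R\setminus X(y))\preceq y.$$

Part 3 of Lemma 5, applied to $\mathcal R\setminus X(y)$, gives $\mathbb E|X(y_R)\setminus X(y)|\le\eta_j/4$. Also $\mathbb E|R\cap X(y)|\le8D2^j$. By Markov's inequality, with probability at least $1/2$,

$$|X(y_R)\setminus X(y)|\le\eta_j\quad\text{and}\quad|R\cap X(y)|\le32D2^j. \tag{9}$$

In that case $y_R$ is a vertex of $R$ that violates at most $32D2^j$ members of $R$. By Lemma 5, each $R$ has at most $2^{D(j+7)}$ such vertices.

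Take $2D(j+8)+1$ independent copies of $R$. By a union bound, there is an outcome in which every $y\in\mathcal N_{j+1}$ satisfies (9) for some copy. Fix this outcome and let $T_jy$ be the corresponding $y_R$. The number of copies is at most $2^{D(j+7)}$, so (8) follows.

**Step 4: concentration.** Apply (6) with $x=16D(j+1)$ to all pairs $(y,T_jy)$, and apply (7) with $x=16D$ to all points of $\mathcal N_0$. By (8), the total failure probability is at most

$$2e^{-6D}+2\sum_{j\ge0}e^{-4D(j+1)}\le e^{-D}/4.$$

Assume from now on that none of these inequalities fails and that $m(z^*)\le K$.

**Step 5: using optimality.** Set $y_{J+1}=z^*$ and $y_j=T_jy_{j+1}$, and let $G=\max_{0\le j\le J+1}|\Delta(y_j)|$.

Each $y_j$ satisfies $y_j\preceq z^*$. It therefore either equals $z^*$ or is infeasible for (RP-N-k). In both cases $a(y_j)\ge a(z^*)$. Since $m=2a+\Delta$, this gives

$$m(y_j)\ge m(z^*)-2G.$$

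By (8) we also have $m(y_{j+1})\le m(z^*)+\eta_j$. Consequently,

$$|X(y_j)\triangle X(y_{j+1})|=2|X(y_j)\setminus X(y_{j+1})|+m(y_{j+1})-m(y_j)\le3\eta_j+2G.$$

Summing the inequalities of Step 4 along the chain yields

$$G\le8\sqrt{3KD}+8\sum_{j=0}^J\sqrt{D(j+1)(3\eta_j+2G)}\le C_1\sqrt{KD}+12(J+1)^{3/2}\sqrt{DG}.$$

Here we used $\sum_j\sqrt{(j+1)2^{-j}}<\infty$. The last term is at most $G/2+72D(J+1)^3$. Since $2^J\le K/D$, the quantity $(J+1)^3$ is at most a universal multiple of $\sqrt{K/D}$. Hence $\Delta(z^*)\le G\le C\sqrt{KD}$, as required. ∎

**Corollary 2.** *Let $\alpha\in(0,1)$ and $k=\lfloor\alpha N-2C_0\sqrt{\alpha ND}\rfloor$.*

1. *If $k\ge0$, then $\mathbb P[z^*\text{ exists and }V(z^*)>\alpha]\le e^{-D}$.*
2. *Let $z\in Z$ satisfy $V(z)\le\alpha-\eta$ with $\eta>0$, and let*
$$N\ge(2C_0+3)^2\,\frac{\alpha D}{\eta^2}.$$
*Then $k\ge0$, and with probability at least $1-e^{-D}$, the point $z^*$ exists and $c^Tz^*\le c^Tz$.*

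*Proof.* If $k\ge0$, then $D\le\alpha N$, so $k+C_0(\sqrt{kD}+D)\le\alpha N$. Part 1 follows from Theorem 4.

In part 2 we have $\alpha N\ge\eta N\ge(2C_0+3)\sqrt{\alpha ND}$, so $k\ge0$. By Bernstein's inequality, with probability at least $1-e^{-D}$ the point $z$ violates at most $(\alpha-\eta)N+3\sqrt{\alpha ND}$ sampled constraints. The number it violates is an integer, so it is at most $k$, and $z$ is feasible. ∎

### 5.3 Specializing to VaR

Take $Z=P\times[0,1]$ and $Z_\omega=\{(p,\zeta):\ell(p,\omega)\le\zeta\}$, and minimize $\zeta$. With $D$ as in Section 3.1 and $k$ as in Corollary 2, return $(\hat p,\hat r)=z^*$. If $k<0$, return any policy and $\hat r=1$.

**Corollary 3.** *Let Assumption 1 hold and let $\phi=\mathrm{VaR}_\alpha$ with $0<\alpha\le1/2$. This procedure is sound, and it reaches every $r\in[0,1)$ for which $N\ge5(2C_0+3)^2D\,n_0(r)$.*

*Proof.* The inequality $V(\hat p,\hat r)\le\alpha$ implies $\mathrm{VaR}_\alpha(\pi_{\hat p})\le\hat r$, which gives soundness.

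Let $p$ attain $n_0=n_0(r)$ and put $v=\pi_p((r,1])$. Then $v\le\alpha$, since otherwise $\pi_p$ itself would have risk above $r$. Reweight $\pi_p$ so that $(r,1]$ has mass $\alpha'>\alpha$, keeping both conditional laws. If $v=0$, place this mass at $1$. The resulting law has risk above $r$.

Apply Lemma 3 and let $\alpha'$ decrease to $\alpha$. Then $A=\sqrt{v\alpha}+\sqrt{(1-v)(1-\alpha)}$ satisfies $A^{2n_0}\le3/4$. By Bernoulli's inequality,

$$\frac1{4n_0}\le1-A^2\le(\sqrt\alpha-\sqrt v)^2+(\sqrt{1-v}-\sqrt{1-\alpha})^2\le\frac{5(\alpha-v)^2}{4\alpha}.$$

So $\eta=\alpha-v$ satisfies $\alpha/\eta^2\le5n_0$. Now apply Corollary 2 with $z=(p,r)$. ∎

## 6. Lower Bounds on the Sample Requirement

### 6.1 A Bound for Every Problem

We first show that $\Gamma$ is the right benchmark on each individual problem.

**Theorem 5.** *Let $\phi$ be $g$-entropic and let $\delta<1/5$. On any problem satisfying Assumption 1, no sound procedure using $N$ scenarios reaches a level*

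$$r<\Gamma\left(\frac{\ln(1/(5\delta))}{N}\right).$$

*Proof.* Put $h=\ln(1/(5\delta))/N$. Adjoin a scenario $\omega_0$ in which every policy has cost $1$. Let $\mathcal B$ be the convex set of scenario distributions $\Pi'$ with $A(\Pi,\Pi')^2\ge e^{-h}$.

Fix $p$ and a law $\pi'$ with $A(\pi_p,\pi')^2\ge e^{-h}$. Let $w$ be the density of the absolutely continuous part of $\pi'$ relative to $\pi_p$. Reweight $\Pi$ by $w(\ell(p,\omega))$ and put the remaining mass on $\omega_0$. The resulting $\Pi'$ has $A(\Pi,\Pi')=A(\pi_p,\pi')$, so it lies in $\mathcal B$. By monotonicity, the risk of $p$ under $\Pi'$ is at least $\phi(\pi')$.

The risk is continuous and convex in $p$, and concave in $\Pi'$. By the minimax theorem, there is therefore a single $\Pi'\in\mathcal B$ under which every policy has risk above $r$.

Under $\Pi'$, soundness gives $\mathbb P[\hat r\le r]\le\delta$. Suppose that $\mathbb P[\hat r>r]\le\delta$ under $\Pi$. Applying Cauchy–Schwarz on each of these two events gives $A(\Pi,\Pi')^N\le2\sqrt\delta$. This contradicts $A(\Pi,\Pi')^{2N}\ge e^{-Nh}=5\delta$. ∎

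For $N=4Dn$, the best level that can be certified thus lies between $\Gamma(\ln(1/(5\delta))/N)$ and $\Gamma(28D/N)+\kappa$.

### 6.2 The Dimension Is Necessary

The next result uses the standard hypercube argument [30].

**Theorem 6.** *Let $\phi$ be $\mathrm{CVaR}_\alpha$ with $0<\alpha\le1$, or $\mathrm{VaR}_\alpha$ with $0<\alpha\le1/4$. Let $d\ge1$, $\delta\le1/8$, $0<\epsilon\le1/4$ and $r=1/2-3\epsilon/4$. There is a family of problems satisfying Assumption 1, each with $n_0(r)\le C/(\alpha\epsilon^2)$, that has the following property. Any procedure that returns a policy of risk at most $r$ with probability at least $1-2\delta$ on each of them uses*

$$N\ge c_0\,\frac{d+\ln(1/\delta)}{\alpha\epsilon^2}.$$

*Proof.* Let $q=\alpha$ for CVaR and $q=\alpha/r$ for VaR, so that $\alpha\le q\le\min\{1,4\alpha\}$. Take $P=[0,1]^d$ and index the problems by $\sigma\in\{0,1\}^d$. With probability $1-q$ the cost is zero. Otherwise it is $|p_i-\xi|$, where $i$ is a uniform coordinate and the bit $\xi$ equals $\sigma_i$ with probability $1/2+\epsilon$.

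We first bound $n_0(r)$. Turn each cost $x$ into a bit, using a $\mathrm{Ber}(x)$ draw for CVaR and the indicator of $x>r$ for VaR. Under every law with risk above $r$, this bit has mean above $qr$. For CVaR this uses $\mathrm{CVaR}_\alpha(X)\le\mathbb EX/\alpha$. Under the policy $p=\sigma$, the mean is $qr-q\epsilon/4$. Thresholding the average midway and applying Chebyshev's inequality gives $n_0(r)\le\lceil256/(q\epsilon^2)\rceil$.

Next, a direct calculation gives

$$\mathrm{CVaR}_\alpha(\pi_p)=\frac12-\epsilon+\frac{2\epsilon}d\|p-\sigma\|_1$$

in the CVaR family. In the VaR family, if $\tilde p$ is a corner of the cube nearest to $p$, then

$$\pi_p((r,1])\ge q\Big(\frac12-\epsilon+\frac{2\epsilon}d\|\tilde p-\sigma\|_1\Big).$$

In either case, a policy of risk at most $r$ gives an estimate of $\sigma$ with $\ell_1$ error at most $d/8$. The expected error of the procedure is therefore at most $3d/8$.

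By Assouad's lemma, two problems that differ in one coordinate must have $N$-sample total variation distance at least $1/4$. Their relative entropy is at most $16Nq\epsilon^2/d$. Pinsker's inequality then gives $N\ge d/(128q\epsilon^2)$.

The estimate also distinguishes $\sigma=(0,\dots,0)$ from $\sigma=(1,\dots,1)$, with both error probabilities at most $2\delta$. The Bretagnolle–Huber inequality gives $16Nq\epsilon^2\ge\ln(1/(8\delta))$. Together, the two bounds prove the claim. ∎

A sound procedure that reaches $r$ satisfies the hypothesis of Theorem 6. The factor $D$ in Corollaries 1 and 3 is therefore optimal.

In the VaR family, the policy $\sigma$ violates the constraint $\ell(p,\omega)\le r$ with probability $\alpha-\eta$, where $\eta=q\epsilon/4$ ranges over $(0,\alpha/5]$. Together with Corollary 2, this shows that for $\alpha\le1/4$, $\eta\le\alpha/5$ and $\delta\le1/8$, convex chance-constrained optimization has sample complexity

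$$\Theta\left(\frac{\alpha\,(d+\ln(1/\delta))}{\eta^2}\right).$$

## 7. Conclusion

For convex costs, finding and certifying a policy takes at most a constant times $d+\ln(1/\delta)$ as many samples as verifying the most easily verified policy with the best possible test. For $g$-entropic risk measures, this is achieved by a convex program over batches. For Value-at-Risk, it is achieved by discarding constraints optimally. The factor cannot be improved in general.

These results have several limits. We count independent scenarios, not the cost evaluations made by the solver. The constants are not optimized, and the one in Theorem 4 is large. Optimal discarding is also a non-convex computation. Two questions seem most natural for future work. The first is whether a measure with a strictly convex $g^*$, such as EVaR, allows a smaller dependence on $d$ than CVaR does. The second is how far the problem-by-problem guarantee of Corollary 1 extends to general coherent risk measures, for which we have proved only a worst-case bound.
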